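# Personalized Multi-Objective Decision Making with Square-Root Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many policy comparisons it takes to find a near-optimal policy for a user with unknown weights over $k$ objectives in a known Markov decision process. Existing guarantees for this problem are at least linear in $k$. For rewards in $[0,1]^k$ and weights that sum to one, we show that the number of comparisons needed for per-step loss $\alpha$ is $\tilde\Theta(\min\{k,\sqrt k/\alpha\})$. The algorithm runs in polynomial time and assumes no sparsity. The lower bound holds for adaptive randomized algorithms that receive exact answers. The dependence on $k$ remains $\sqrt k$ for every concave utility that is 1-Lipschitz in the maximum norm. Finally, if the user is shown weighted sets of at most $\kappa$ trajectories, the number of comparisons at constant loss and horizon is $\tilde\Theta(\sqrt k+k/\kappa)$.

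## 1 Introduction

Automated decisions are often judged on many criteria at once. A travel planner may score an itinerary on hundreds of attributes. An assistant may describe each new user as a blend of thousands of reward models fitted to earlier users. More objectives let a system represent more tastes, but it must then find out how a particular person trades them off, and that person will answer only so many questions.

Shao, Cohen, Blum, Mansour, Saha and Walter [1] formalized this task for a known Markov decision process (MDP) with $k$ objectives and a user who compares policies with precision $\epsilon$. Their algorithm finds a basis of policies and measures each one against a benchmark, using $O(k\log(k/\epsilon))$ comparisons.

**Comparative feedback.** A cost linear in $k$ looks unavoidable. There are $k$ unknown weights, and recovering them takes $\Omega(k)$ comparisons [2]. However, the agent needs only a good policy. The hope that deciding is cheaper than learning has long motivated preference elicitation [3, 4]. We know of no earlier worst-case guarantee for this problem that is sublinear in $k$ without a sparsity assumption.

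**Interpretable queries.** Shao et al. also show how to display a policy as a weighted set of $k+1$ trajectories. The user's effort depends on the size of these sets as well as on the number of comparisons.

We therefore ask two questions:

> *(1) Can a near-optimal personalized policy be found with far fewer comparisons than there are objectives?*
>
> *(2) How does the answer depend on the number of trajectories shown in each comparison?*

**Contributions.** In Section 3 we answer (1). In every MDP, $\tilde O(\sqrt k/\alpha)$ comparisons give per-step loss $\alpha$ (Theorems 1 and 2), and a one-state MDP gives a matching lower bound (Theorem 3). In the feedback model of [1], the minimax loss after $q\le ck/\log k$ comparisons is

$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt k\,\Big(\frac1q+\epsilon\Big)\Big\}\Big).$$

We then drop linearity and show that $\tilde O(\sqrt k/\alpha^3)$ comparisons suffice for concave utilities, which need not be smooth (Theorem 4).

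In Section 4 we answer (2) for bounded horizons. At constant loss, showing $\kappa$ trajectories saves a factor of $\kappa$ in the number of comparisons until $\kappa\approx\sqrt k$, and larger sets save nothing more (Theorem 5).

**Related Work.** Our estimator follows the two-stage design of Heinrich [5] for approximating summable sequences. Our lower bound uses a prior similar to that of Kunsch, Novak and Wnuk [6]. Both works allow arbitrary linear measurements, whereas our agent can only compare achievable policies. Appendix A discusses these and other sources.

## 2 Problem Setup

**Sequential decision model.** As in [1], the agent knows an MDP $\langle\mathcal S,\mathcal A,s_0,P,R,H\rangle$ with rewards $R(s,a)\in[0,1]^k$ and a "do nothing" policy $\pi_0$ of value zero. Policies may be randomized and time-dependent. Let $N=|\mathcal S||\mathcal A|$.

We measure values per step. A policy $\pi$ has occupancy

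$$\mu^\pi(s,a)=\frac1H\sum_{t<H}\Pr(S_t=s,A_t=a)$$

and value $x^\pi=V^\pi/H=x(\mu^\pi)$, where $x(\mu)=\sum_{s,a}\mu(s,a)R(s,a)$. The occupancies form a polytope $\mathcal M$ inside the simplex on $N$ points, described by a linear program of polynomial size. The values form a polytope $K\subset[0,1]^k$ that contains $0$. We identify policies with points of $K$. Let $d\le k$ be the dimension of $\operatorname{span}K$, and assume $d\ge1$.

**Preferences.** A *linear user* has utility $u(x)=\langle w^*,x\rangle$, where $w^*\ge0$ and $\|w^*\|_1=1$. A *concave user* has a concave utility $u:\mathbb R^k\to\mathbb R$ with $|u(x)-u(y)|\le\|x-y\|_\infty$. The *loss* of a policy $\pi$ is $\max_Ku-u(x^\pi)$. To convert losses and precisions to the units of [1], multiply both by $H$ times the $\ell_1$ norm of the unnormalized preference vector.

**Comparative feedback.** Shown $x,y\in K$, the user answers $x\succ y$, $y\succ x$ or "indistinguishable".

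1. An *$\epsilon$-accurate user* answers correctly when $|u(x)-u(y)|>\epsilon$, and arbitrarily otherwise.
2. A *threshold user* answers correctly when $|u(x)-u(y)|>\epsilon$, and always answers "indistinguishable" otherwise. This is the model of [1].

For a fixed vector $w$, an *$\epsilon$-sign test* of $z$ returns yes or no. It returns yes only if $\langle w,z\rangle\ge-\epsilon$, and no only if $\langle w,z\rangle\le\epsilon$. Asking an $\epsilon$-accurate linear user whether $x\succ y$ is an $\epsilon$-sign test of $x-y$.

Throughout, $\alpha,\delta\in(0,1/2]$ and $\Lambda=\log(kNH/(\alpha\delta))$. The notation $\tilde O$ hides a fixed power of $\Lambda$. The letters $C$ and $c$ denote positive absolute constants that may change between uses. Polynomial time means expected time polynomial in $k,N,H,1/\alpha$ and $\log(1/\delta)$, with real arithmetic and standard convex programming.

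**Technical Challenges.** The agent cannot ask about individual objectives, because it can test only directions in $\operatorname{span}K$. Some of these directions may be very thin in $K$. The agent also never learns the scale of the utility. Most importantly, with $o(d)$ comparisons it cannot even examine each basis policy once.

The lower bound faces a different obstacle. Our hard MDP has at most $k$ actions, so the answer fits in $\log_2 k$ bits, and counting the possible answers gives almost nothing.

## 3 Learning from Explicit Policies

We estimate a scalar reward that gives every policy approximately its true utility, up to a common scale. All proofs are in the appendix. The method has two ingredients.

(1) *Probes.* We find $O(d)$ bounded vectors that can be tested and that represent the rewards with coefficient vectors of small Euclidean norm.

(2) *Fitting and pooling.* We measure a random sample of about $\sqrt d/\alpha$ probes and fit a weight vector to them. We then correct the fit by measuring about as many random pools of probes.

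### 3.1 Finding a Set of Probes

Fix policies $\pi_1,\dots,\pi_d$ whose values form a *barycentric spanner* of $K$. This means that the matrix $B=[x^{\pi_1},\dots,x^{\pi_d}]$ satisfies

$$K\subset\{Ba:\|a\|_\infty\le2\}.$$

Such a basis can be found with polynomially many linear optimizations over $K$ [7].

**Lemma 1.** *Given $\eta\in(0,1/2]$, one can compute in polynomial time $n=O(d)$ probes $z_1,\dots,z_n\in[-1,1]^k$, vectors $\xi(s,a)\in\mathbb R^n$ with $\|\xi(s,a)\|_2\le1$, and a number $1\le\rho\le C\sqrt{\log 2k}$, such that:*

*(i) each $z_j$ equals $Ba$ for some $a$ with $\|a\|_1\le\Gamma:=2d\sqrt n/\eta$;*

*(ii) for every $\mu\in\mathcal M$,*

$$\Big\|x(\mu)-\rho\sum_{s,a}\mu(s,a)\sum_j\xi_j(s,a)z_j\Big\|_\infty\le\eta .$$

### 3.2 Computation of Probe Ratios

As in [1], we turn comparisons into numbers by bisecting against a benchmark.

**Lemma 2.** *Let $\|w\|_1\le1$, let $Z$ be a list of $\ell$ vectors in $[-1,1]^k$, and let $\nu\in(0,1/2]$ satisfy $\nu\ge4\epsilon\lceil\log_22\ell\rceil$. Using $O(\ell\log(1/\nu))$ $\epsilon$-sign tests of vectors $(z-tz')/2$, with $z,z'\in\pm Z$ and $|t|\le1$, one can find a benchmark $z^\circ\in\pm Z$ and numbers $y(z)\in[-1,1]$ such that*

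$$|\lambda y(z)-\langle w,z\rangle|\le\nu\quad\text{for all }z\in Z,\qquad\text{where }\lambda=\max\{\langle w,z^\circ\rangle,0\}.$$

We call this *measuring* $Z$. The agent does not learn $\lambda$.

---

**Algorithm 1: Fitting and pooling**

**Input:** probes $z_1,\dots,z_n\in[-1,1]^k$, a finite set $\Xi$ in the Euclidean unit ball of $\mathbb R^n$, a pool size $b\ge1$, and $\eta,\delta\in(0,1/2]$.

Set $L=\log\frac{kn|\Xi|}{\eta\delta}$, $\ m=\lceil C_1\sqrt n\,L^{3/2}/\eta\rceil$, $\ \nu=\frac{\eta}{6n^2}$ and $b'=\min\{b,\lceil n/m\rceil\}$, where $C_1$ is a large constant.

1. If $m\ge n$, measure all probes and return $f(\xi)=\sum_j\xi_jy(z_j)$.
2. Draw $j_1,\dots,j_m$ independently and uniformly from $[n]$. Measure these probes, obtaining $y$ and a benchmark $z^\circ$.
3. Let $v$ minimize $\Psi(v)=\|v\|_1+\big(\sum_{i\le m}(\langle v,z_{j_i}\rangle-y(z_{j_i}))^2\big)^{1/2}$.
4. Draw $\lceil C_1L\rceil$ independent *poolings*. A pooling shuffles $[n]$, cuts it into pools $Q$ of size $b'$ (the last may be smaller), and draws uniform signs $\sigma_j$. Write $z_Q=\frac1{b'}\sum_{j\in Q}\sigma_jz_j$ and $\xi_Q=\sum_{j\in Q}\sigma_j\xi_j$.
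5. Measure $z^\circ$ and all the $z_Q$ together, obtaining $y'$. Set $v'=\max\{y'(z^\circ),0\}\,v$.
6. For each $\xi\in\Xi$, return the median $f(\xi)$ over the poolings of

$$\sum_j\xi_j\langle v',z_j\rangle+b'\sum_Q\big(y'(z_Q)-\langle v',z_Q\rangle\big)\xi_Q.\tag{1}$$

---

**Lemma 3.** *Let $\|w\|_1\le1$ and $\epsilon\le(\eta/(nL))^C$. Algorithm 1 makes $O(L^4\min\{n,\sqrt n/\eta+n/b\})$ $\epsilon$-sign tests. Each tests a vector $\sum_ja_jz_j$, where $\|a\|_1\le1$ and $a$ has at most $2b$ nonzero entries. With probability at least $1-\delta$, there is $\lambda\ge0$ such that*

$$\Big|\lambda f(\xi)-\sum_j\xi_j\langle w,z_j\rangle\Big|\le\eta\qquad\text{for all }\xi\in\Xi .$$

**Proof Sketch.** Since $\|w\|_1\le1$, the fit in line 3 leaves a residual of Euclidean norm about $\sqrt{n/m}$ over the $n$ probes. The fit can still be badly wrong on a few probes. A pooling contains every probe exactly once, so the error of (1) comes only from pairs of probes that share a pool. This gains another factor of $\sqrt m$, and the final error is about $\sqrt n/m$.

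### 3.3 Reward Approximation and Personalized Policy

Run Algorithm 1 on the probes of Lemma 1 with $\Xi=\{\xi(s,a)\}$ and $b=n$, and set $\hat r(s,a)=\rho f(\xi(s,a))$.

**Lemma 4.** *Let $\|w\|_1\le1$, with arbitrary signs, and let $\epsilon\le(\alpha/(d\Lambda))^C$. Using $\tilde O(\min\{d,\sqrt d/\alpha\})$ $\epsilon$-sign tests of vectors $Ba$ with $\|a\|_1\le1$, one can compute $\hat r\in\mathbb R^N$ such that, with probability at least $1-\delta$, some $\lambda\ge0$ satisfies*

$$|\lambda\langle\hat r,\mu\rangle-\langle w,x(\mu)\rangle|\le\alpha\qquad\text{for all }\mu\in\mathcal M .$$

The agent outputs an optimal policy for the scalar reward $\hat r$.

**Theorem 1.** *For every MDP and every $\epsilon$-accurate linear user with $\epsilon\le(\alpha/(d\Lambda))^C$, a polynomial-time algorithm finds a policy of loss at most $\alpha$, with probability at least $1-\delta$, using*

$$\tilde O\big(\min\{d,\ \sqrt d/\alpha\}\big)$$

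*comparisons.*

**Computation Complexity.** The basis and the probes do not depend on the user, so they are computed once. Every policy shown is a mixture of $\pi_0,\pi_1,\dots,\pi_d$. Beyond linear algebra, each user requires one convex program and one run of value iteration.

For threshold users, the restriction on $\epsilon$ can be removed. We spend $\tilde O(\sqrt k)$ comparisons looking for a policy that the user clearly prefers to doing nothing. Mixing that policy into one side of each later query cancels the threshold.

**Theorem 2.** *For every MDP and every linear threshold user with unknown $\epsilon\ge0$, a polynomial-time algorithm makes $\tilde O(\min\{k,\sqrt k/\alpha\})$ comparisons and, with probability at least $1-\delta$, finds a policy of loss at most*

$$\max\{\alpha,\ 16\sqrt k(1+\ln k)\,\epsilon\}.$$

### 3.4 A Matching Lower Bound

**Theorem 3.** *Let $k\ge C$ and $H\ge1$, and consider linear threshold users with known precision $\epsilon\ge0$.*

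*(a) There is a one-state MDP with at most $k$ actions and rewards in $\{0,1\}^k$ such that the following holds for every $\alpha\le1/64$. Any adaptive randomized algorithm that attains loss at most $\alpha$ with probability at least $1/2$ for every user needs at least*

$$c\,\min\{\sqrt k/\alpha,\ k/\log k\}$$

*comparisons. This includes the case $\epsilon=0$.*

*(b) There is a one-state MDP with at most $k^2$ actions on which any algorithm making at most $k$ comparisons has, for some user, loss at least $c\min\{1,\sqrt k\,\epsilon\}$ with probability greater than $1/2$.*

**Proof Technique.** In (a), the user's weights contain a dense component that favors one hidden action. We would like to mask it with independent noise on every objective. The $\ell_1$ budget allows only about $1/k$ noise per objective, which is too little.

Against $q$ comparisons, we instead put noise of size about $1/q$ on $O(q)$ random objectives. The rewards are chosen so that every testable direction is spread over a constant fraction of the objectives. An algorithm that knew the noisy objectives could cancel them, but $q$ answers carry too little information for that. The sparse noise therefore masks every direction that the algorithm tests.

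**Corollary 1.** *Consider linear threshold users and MDPs with $N,H\le k^C$. For $1\le q\le ck/\log k$, the least loss that $q$ comparisons can guarantee with probability $2/3$ is $\min\{1,\sqrt k(1/q+\epsilon)\}$, up to factors polylogarithmic in $k$.*

### 3.5 Concave Preferences

Concave users include those who care about their worst objective, those who use an ordered weighted average that favors the worse objectives, and those who penalize shortfalls from private targets. This class has no finite-dimensional parametrization, yet the dependence on the dimension is unchanged.

**Theorem 4.** *For every MDP and every $\epsilon$-accurate concave user with $\epsilon\le(\alpha/(d\Lambda))^C$, a polynomial-time algorithm finds a policy of loss at most $\alpha$, with probability at least $1-\delta$, using $\tilde O(\sqrt d/\alpha^3)$ comparisons.*

**Proof Sketch.** Near a randomly perturbed policy, a concave user behaves like a linear user whose weight vector is a supergradient. Lemma 4 estimates this vector up to scale. Online linear optimization over $\mathcal M$ needs only $O(\alpha^{-2}\log 2N)$ such estimates.

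At constant loss, Theorem 3(a) shows that this bound is optimal up to logarithmic factors.

## 4 Learning from Small Weighted Trajectory Sets

Every query in Section 3 can be displayed with $k+1$ trajectories per policy, using the compression algorithm of [1]. We now limit the sets to a smaller size.

A *$\kappa$-query* consists of two weighted sets, each containing at most $\kappa$ feasible trajectories with nonnegative weights that sum to one. The user evaluates a set $\{(p_i,\tau_i)\}$ at the point $\sum_ip_i\Phi(\tau_i)/H$, where $\Phi(\tau)$ is the return of $\tau$.

In a deterministic MDP, every such set represents a mixed policy in the sense of [1]. In a stochastic MDP, we also allow sets that do not represent any policy. The lower bound below uses only deterministic MDPs.

**Theorem 5.** *Let $\kappa\ge3$.*

*(a) For every MDP and every $\epsilon$-accurate linear user with $\epsilon\le(\alpha/(kH\Lambda))^C$, a polynomial-time algorithm finds a policy of loss at most $\alpha$, with probability at least $1-\delta$, using*

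$$\tilde O\Big(\min\Big\{k,\ \frac{H\sqrt k}{\alpha}+\frac k\kappa\Big\}\Big)$$

*$\kappa$-queries.*

*(b) For $k\ge C$, $H\ge1$ and $\alpha\le1/64$, there is a deterministic MDP with $O(k)$ states and actions on which attaining loss at most $\alpha$ with probability $1/2$ requires*

$$\Omega\Big(\min\Big\{\frac{k}{\log k},\ \frac{\sqrt k}{\alpha}\Big\}+\frac k\kappa\Big)$$

*$\kappa$-queries, even with exact answers.*

For (a), we run Algorithm 1 with actual trajectories as probes, so that a pool is a small weighted set. At constant loss and horizon, $\kappa\approx\sqrt k$ gives $\tilde O(\sqrt k)$ comparisons and $\tilde O(k)$ displayed trajectories in total. The corresponding bounds in [1] are $\tilde O(k)$ and $\tilde O(k^2)$.

## 5 Discussion

A good personalized policy can be found with quadratically fewer comparisons than it takes to learn the weights, and in the worst case no larger saving is possible. With $H=1$, the results apply to choosing among $N$ items with $k$ attributes whenever the items can be blended or offered in lotteries.

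Our loss is additive, on the scale where each objective lies in $[0,1]$ and the weights sum to one. The saving appears when $\alpha$ exceeds $1/\sqrt k$ by more than polylogarithmic factors, so it concerns problems with many objectives. For smaller $\alpha$, Theorem 3 shows that the query count of [1] is already nearly optimal.

Three questions remain open: the correct power of $1/\alpha$ for concave users, whether the factor $H$ in Theorem 5(a) is needed, and whether Theorem 2 holds for users who answer arbitrarily within their precision.

## References

[1] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, M. R. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. NeurIPS, 2023.

[2] I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620.

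[3] A. Blum, J. Jackson, T. Sandholm, M. Zinkevich. Preference elicitation and query learning. JMLR, 2004.

[4] K. Regan, C. Boutilier. Regret-based reward elicitation for Markov decision processes. UAI, 2009.

[5] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. J. Complexity, 1992.

[6] R. Kunsch, E. Novak, M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. arXiv:2308.01705.

[7] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[8] D. Nanongkai, A. Lall, A. Das Sarma, K. Makino. Interactive regret minimization. SIGMOD, 2012.

[9] L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

[10] G. Zhang, N. Tatti, A. Gionis. Finding favourite tuples on data streams with provably few comparisons. KDD, 2023.

[11] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

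[12] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[13] Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. AISTATS, 2018.

[14] H. Cai, D. McKenzie, W. Yin, Z. Zhang. A one-bit, comparison-based gradient estimator. Appl. Comput. Harmon. Anal., 2022.

[15] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[16] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.

[17] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[18] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[19] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

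[20] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[21] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. Quantum, 2020.

[22] A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

[23] E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.

[24] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn., 2012.

## A Related Work

**Eliciting linear preferences.** With freely synthesized alternatives, $O(k\log(k/\alpha))$ comparisons suffice [8, 9]. Lower bounds of order $k\log(1/\alpha)$ are known for recovering the weights [2] and for loss relative to the user's optimum [8]. Neither applies to additive loss in an MDP of polynomial size. When only single feasible items can be compared, the bounds of [10, 11] are at least linear in the dimension, as Theorem 5(b) shows they must be.

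**Optimization from comparisons.** For smooth convex functions in Euclidean geometry, the number of comparisons is at least linear in the dimension [12]. Sublinear bounds are known for sparse or compressible gradients when arbitrary points can be queried [13, 14]. In particular, Wang et al. [13] combine a debiased Lasso with mirror descent, an outline that Theorem 4 shares. Theorem 4 needs neither sparsity nor smoothness, and it queries only feasible policies.

**Sources of the techniques.** Heinrich [5] combined $\ell_1$ recovery with a randomized linear correction to approximate $\ell_1$ vectors in $\ell_\infty$. Our correction is a form of CountSketch [15]. Lemma 5 below is a known type of bound [17], which we prove by the sampling argument of [16].

Kunsch, Novak and Wnuk [6] use a spike plus sparse Gaussian noise against non-adaptive measurements. In our setting the testable directions are all spread out, and this yields a polynomial lower bound against adaptive algorithms. The final divergence calculation follows [18].

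The $\sqrt k\,\epsilon$ term parallels error amplification in misspecified linear bandits [19], and Theorem 3(b) uses the standard Nisan–Wigderson polynomial design. In Theorem 4, local linearization at a random point comes from [20, 21], and entropy regularization over occupancies comes from [22].

## B Proof of Lemma 1

We use *volumetric spanners* [23, 24]. Given a finite set that spans a $d$-dimensional space, one can find in polynomial time a list of $O(d)$ of its elements such that every element of the set is a linear combination of the list, with a coefficient vector of Euclidean norm at most 1.

Apply this to the $k$ rows of $B$. We obtain a list $I$ of $n=O(d)$ objectives and a matrix $E\in\mathbb R^{k\times n}$, with rows of norm at most 1, such that $B=EB_I$. The subscript denotes restriction to the rows in $I$. In particular, $x=Ex_I$ for all $x\in K$.

Let $\theta=\eta/(2\sqrt d)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the left singular vectors of $B_I$ with singular value at least $\theta$. Draw a uniformly random orthogonal matrix $O$ with columns $o_1,\dots,o_n$, and set

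$$\rho=\sqrt{2\ln(4nk)},\qquad z_j=\frac{\sqrt n}{\rho}E\Pi o_j,\qquad\xi(s,a)=\frac{O^\top R(s,a)_I}{\sqrt n}.$$

Since $R(s,a)_I\in[0,1]^n$, we have $\|\xi(s,a)\|_2\le1$.

The rows of $E\Pi$ have norm at most 1. By the spherical cap bound, each entry of each $z_j$ exceeds 1 in absolute value with probability at most $2e^{-\rho^2/2}=1/(2nk)$. So all probes lie in $[-1,1]^k$ with probability at least $1/2$, and we redraw $O$ until they do.

For (i), we have $\Pi o_j=B_Ia'$ for some $a'$ with $\|a'\|_2\le1/\theta$. Hence $z_j=(\sqrt n/\rho)Ba'$, and the coefficient vector has $\ell_1$ norm at most $\sqrt{nd}/\theta=\Gamma$.

For (ii), we have $\rho\sum_j\xi_j(s,a)z_j=E\Pi R(s,a)_I$. Averaging over $\mu$ gives $E\Pi x_I$, where $x=x(\mu)$. Write $x=Ba'$ with $\|a'\|_\infty\le2$. Then

$$\|x-E\Pi x_I\|_\infty\le\|(\mathrm{Id}-\Pi)B_Ia'\|_2\le2\theta\sqrt d=\eta.\qquad\blacksquare$$

## C Proof of Lemma 2

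Run a knockout tournament on $\pm Z$, deciding a match between $z$ and $z'$ by testing $(z-z')/2$. The winner of a match is worse than the loser by at most $2\epsilon$. Put $\nu_0=2\epsilon\lceil\log_22\ell\rceil\le\nu/2$. The overall winner $z^\circ$ satisfies

$$|\langle w,z\rangle|\le\langle w,z^\circ\rangle+\nu_0\qquad\text{for all }z\in Z.$$

For each $z$, start from $[l,h]=[-1,1]$. Test $(z-tz^\circ)/2$ at the midpoint $t$, and set $l=t$ on yes and $h=t$ on no. Stop when $h-l\le\nu/2$, and output $y(z)=l$.

If $\langle w,z^\circ\rangle<0$, then $\lambda=0$ and $|\langle w,z\rangle|\le\nu_0$ for all $z$, which proves the claim. Otherwise, the bisection maintains

$$l\lambda-\nu_0\le\langle w,z\rangle\le h\lambda+\nu_0.$$

The claim follows because $\lambda\le1$. $\blacksquare$

## D Proof of Lemma 3

**Lemma 5.** *Let $z$ be a random vector in $[-1,1]^k$, and let $\hat{\mathbb E}$ denote the average over $m\ge2$ independent copies. With probability at least $1-\delta$, every $e\in\mathbb R^k$ satisfies*

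$$\mathbb E\langle e,z\rangle^2\le C\,\hat{\mathbb E}\langle e,z\rangle^2+C\|e\|_1^2\,\frac{\log^3(km/\delta)}m .$$

*Proof.* By scaling, assume $\|e\|_1\le1$. Write $\hat{\Pr}$ for empirical probability and $L'=\log(km/\delta)$. Let $t$ range over $1,\frac12,\dots,2^{-\lceil\log_2m\rceil}$.

Let $\mathcal E_t$ be the set of averages of $h_t=\lceil2\ln(2m)/t^2\rceil$ vectors, each of which is zero or a signed coordinate vector. Then $|\mathcal E_t|\le(2k+1)^{h_t}$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, all $t$ and all $e'\in\mathcal E_t$ satisfy

$$\Pr(|\langle e',z\rangle|>2t)\le2\hat{\Pr}(|\langle e',z\rangle|>2t)+\frac{CL'^2}{t^2m}.$$

Given $e$, draw $e'\in\mathcal E_t$ as an average of independent vectors with mean $e$. For each fixed $z$, Hoeffding's inequality gives $|\langle e-e',z\rangle|\le t$ except with probability $1/m$. Averaging the last display over $e'$ yields

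$$\Pr(|\langle e,z\rangle|>3t)\le2\hat{\Pr}(|\langle e,z\rangle|>t)+\frac{CL'^2}{t^2m}.$$

Multiply by $t^2$ and sum over the $O(\log m)$ values of $t$. The lemma follows because every $X\in[-1,1]$ satisfies

$$X^2\le\frac9{m^2}+36\sum_tt^2\mathbf 1[|X|>3t]\qquad\text{and}\qquad\sum_tt^2\mathbf 1[|X|>t]\le\frac43X^2.\qquad\blacksquare$$

*Proof of Lemma 3.* Each measured list has length $O(nL)$, so the assumption on $\epsilon$ lets us apply Lemma 2. Each measured vector combines at most $b$ probes, with coefficients of $\ell_1$ norm at most 1. The tests therefore have the stated form.

If $m\ge n$, the algorithm makes $O(nL)$ tests and its error is at most $\nu\|\xi\|_1\le\eta$. From now on assume $m<n$. A pooling has at most $m+n/b+1$ pools, so there are $O(L^2(m+n/b))$ tests. Both counts are within the claimed bound.

**The fit.** Let $\lambda_1$ be the scale in line 2. Let $S$ be the matrix whose rows are the sampled probes, and view $y$ as a vector in $[-1,1]^m$. Then $\|Sw-\lambda_1y\|_2\le\nu\sqrt m\le1$.

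If $\lambda_1>0$, then $\lambda_1\Psi(v)\le\lambda_1\Psi(w/\lambda_1)\le2$. The bound $\lambda_1\Psi(v)\le2$ also holds if $\lambda_1=0$. Hence $e=w-\lambda_1v$ satisfies $\|e\|_1\le3$ and $\|Se\|_2\le3$.

Define the residual $r\in\mathbb R^n$ by $r_j=\langle e,z_j\rangle$. By Lemma 5, with probability at least $1-\delta/2$,

$$\|r\|_2^2\le\frac{Cn\log^3(2km/\delta)}m.\tag{2}$$

Condition on lines 2 and 3, and assume (2). The poolings are drawn afterwards, so they are independent of $r$.

**The pools.** For one pooling, consider the idealized estimate

$$F(\xi)=\sum_j\xi_j\langle\lambda_1v,z_j\rangle+\sum_Q\Big(\sum_{j\in Q}\sigma_jr_j\Big)\xi_Q .$$

Its error is

$$F(\xi)-\sum_j\xi_j\langle w,z_j\rangle=\sum_{i<j}\mathbf 1[i,j\text{ share a pool}]\,\sigma_i\sigma_j\,(r_i\xi_j+r_j\xi_i).$$

The summands have mean zero and are uncorrelated. Two indices share a pool with probability at most $(b'-1)/(n-1)\le1/m$. So the mean squared error is at most $2\|r\|_2^2/m$. By (2), this is at most $\eta^2/16$ when $C_1$ is large enough.

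By Chebyshev's inequality, the error is at most $\eta/2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every $\xi\in\Xi$ has error at most $\eta/2$ in a strict majority of the poolings.

**The change of scale.** Let $\lambda$ be the scale in line 5. Taking positive parts in $|\lambda y'(z^\circ)-\langle w,z^\circ\rangle|\le\nu$ gives

$$|\lambda\max\{y'(z^\circ),0\}-\lambda_1|\le\nu.$$

Also $\|v\|_1\le\Psi(0)\le\sqrt m$, so $\|\lambda v'-\lambda_1v\|_1\le\nu\sqrt m$. Therefore $\lambda$ times the expression (1) differs from $F(\xi)$ by at most

$$\|\xi\|_1\big(\nu\sqrt m+b'\nu+b'\nu\sqrt m\big)\le3n^2\nu=\eta/2 .$$

This holds for every admissible sequence of answers. Taking medians completes the proof. $\blacksquare$

## E Proofs of Lemma 4 and Theorem 1

The numbers $n$ and $\rho$ in Lemma 1 do not depend on $\eta$, so we may use $\eta=\alpha/(2\rho)$ in both Lemma 1 and Algorithm 1.

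By Lemma 1(i), every vector tested by the algorithm equals $Ba$ with $\|a\|_1\le\Gamma$. An $\epsilon$-sign test of $Ba/\Gamma$ is a $\Gamma\epsilon$-sign test of $Ba$. Since $L=O(\Lambda)$, the precision $\Gamma\epsilon$ meets the requirement of Lemma 3. Lemmas 3 and 1(ii) then give

$$|\lambda\langle\hat r,\mu\rangle-\langle w,x(\mu)\rangle|\le\rho\eta+\eta\le\alpha.$$

This proves Lemma 4.

For Theorem 1, split $a$ into its positive and negative parts $a^+$ and $a^-$. If $\|a\|_1\le1$, then $Ba^+$ and $Ba^-$ are values of mixtures of $\pi_0,\dots,\pi_d$, and comparing them is an $\epsilon$-sign test of $Ba$. Apply Lemma 4 with accuracy $\alpha/2$. A maximizer of $\langle\hat r,\mu\rangle$ also maximizes $\lambda\langle\hat r,\mu\rangle$, so its loss is at most $\alpha$. $\blacksquare$

## F Proof of Theorem 2

Let $x^*$ be optimal and let $v^*=u(x^*)$. Let $x^{(i)}\in K$ maximize objective $i$. In the ratios and products below, omit the objectives that vanish on all of $K$.

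**A proportionally fair policy.** We first compute $\bar x\in K$ such that

$$\sum_i x_i/\bar x_i\le2k\qquad\text{for all }x\in K.\tag{3}$$

Start from $\bar x=\frac1k\sum_ix^{(i)}$. While some $x$ violates (3), replace $\bar x$ by $(1-\frac1{4k})\bar x+\frac1{4k}x$. Each step multiplies $\prod_i\bar x_i$ by at least $(1-\frac1{4k})^k\cdot\frac32\ge\frac98$. The initial product is within a factor $k^k$ of the maximum, so there are $O(k\log k)$ steps.

**Candidates.** The candidates are $\bar x$ and the following random mixtures. For each power of two $h<4\sqrt k$, including $h=1$, draw $\lceil\sqrt k\ln(2/\delta)\rceil$ independent averages of $h$ points, sampled uniformly with replacement from $x^{(1)},\dots,x^{(k)}$. We claim that, with probability at least $1-\delta/2$, some candidate has utility at least

$$\frac{v^*}{8\sqrt k(1+\ln k)}.\tag{4}$$

By (3), the set $J=\{i:x_i^*>\sqrt k\,\bar x_i\}$ has at most $2\sqrt k$ elements. Since weights and values are nonnegative,

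$$v^*\le\sqrt k\,u(\bar x)+\sum_{i\in J}u(x^{(i)}).$$

If $u(\bar x)\ge v^*/(2\sqrt k)$, the claim holds. Otherwise the last sum exceeds $v^*/2$. Then for some $j\le2\sqrt k$, at least $j$ of the $x^{(i)}$ have utility at least $v^*/(2j(1+\ln k))$.

Take the power of two $h\in[2\sqrt k/j,\,4\sqrt k/j)$. An average of $h$ points reaches (4) if it includes one of these $j$ points. It misses all of them with probability at most $e^{-jh/k}\le e^{-2/\sqrt k}$. The claim follows from the independent repetitions.

**Cancelling the threshold.** For each candidate $z$, ask whether $z/2\succ0$. If the answer is always no, then every candidate has utility at most $2\epsilon$. By (4), $v^*\le16\sqrt k(1+\ln k)\epsilon$, and we output $\pi_0$.

Otherwise we have a candidate $z$ with $u(z)/2>\epsilon$. For any $\gamma\in(0,1/2)$, bisection with $O(\log(1/\gamma))$ queries of the form "$tz\succ0$?" finds $t\le1/2$ such that

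$$\epsilon<t\,u(z)\le\epsilon+\gamma.$$

To compare $x,x'\in K$, ask whether $tz+x/2\succ x'/2$. Both points lie in $K$. A yes implies $u(x)-u(x')>-2\gamma$, and a no implies $u(x)-u(x')<0$. One real query thus provides a $2\gamma$-sign test of $x-x'$. Apply Theorem 1 with failure probability $\delta/2$ and $\gamma=(\alpha/(d\Lambda))^C$. $\blacksquare$

## G Proofs of Theorem 3 and Corollary 1

We use two standard facts.

**(G1)** If $A$ is an $n\times\ell$ matrix of independent uniform signs and $\ell\ge Cn$, then $\|AA^\top/\ell-\mathrm{Id}\|\le1/2$ with probability at least $3/4$ [25, Theorem 4.6.1].

**(G2)** Let $E$ be a subspace of dimension at most $q$, and take $r$ independent copies of a random vector $a$. With probability at least $1-e^{-2rt^2}$, for all $y\in E$, the frequency of the event $|\langle y,a\rangle|\ge1/2$ is within $C\sqrt{q/r}+t$ of its probability. These events have VC dimension $O(q)$, so this follows from [25, Theorem 8.3.23] and the bounded differences inequality.

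### Part (a)

**The MDP.** Let $\ell=\lfloor k/2\rfloor$ and $n=\lfloor\ell/C_0\rfloor$, where $C_0$ is a large constant. For a unit vector $y$ and a uniform sign vector $a$, the Paley–Zygmund inequality gives $\Pr(|\langle y,a\rangle|\ge1/2)\ge3/16$. By (G1) and (G2), there is a matrix $A\in\{\pm1\}^{n\times\ell}$ with two properties:

- The matrix $W=AA^\top/\ell$ satisfies $\|W-\mathrm{Id}\|\le1/2$.
- For every unit vector $y$, at least $\ell/8$ columns $a$ of $A$ satisfy $|\langle y,a\rangle|\ge1/2$.

The MDP has one state, the do-nothing action, and actions $1,\dots,n$. Its objectives are $(j,+)$ and $(j,-)$ for $j\le\ell$, plus a zero objective if $k$ is odd. Action $i$ earns $(1\pm A_{ij})/2$ on objective $(j,\pm)$.

Every $v\in\mathbb R^\ell$ with $\|v\|_1\le1$ defines a linear user with weights

$$w^*_{j,\pm}=v_j^\pm+\frac{1-\|v\|_1}{2\ell}.$$

Put $X=Av$. Action $i$ has utility $(1+X_i)/2$, so a policy with action frequencies $p\in\mathbb R^n$ has utility $(\sum_ip_i+\langle p,X\rangle)/2$. For every $\epsilon$, the answer to a given comparison of $p$ with $p'$ is therefore a function of $\langle p-p',X\rangle$. We call $p-p'$ the *direction* of the query.

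**The prior.** It suffices to treat $\alpha\ge C\ln n/\sqrt n$, since the bound for smaller $\alpha$ then follows by monotonicity. Suppose that an algorithm makes at most $q=\lfloor c_0\sqrt n/\alpha\rfloor$ comparisons. Set

$$\beta=32\alpha\le\tfrac12,\qquad r=C_2q,\qquad\sigma=\frac1{20r}.$$

Here $C_2$ is a large integer, $c_0$ is small in terms of $C_2$, and $C$ is large in terms of both.

Independently draw $I$ uniformly from $[n]$, indices $J_1,\dots,J_r$ uniformly from $[\ell]$, and $g\sim\mathcal N(0,\mathrm{Id}_r)$. Let $G$ be the matrix formed by columns $J_1,\dots,J_r$ of $A$. Define

$$v=\frac\beta\ell A^\top\mathbf e_I+\sigma\sum_{t\le r}g_t\mathbf e_{J_t},\qquad\text{so that}\qquad X=\beta W\mathbf e_I+\sigma Gg .$$

We have $\|v\|_1\le\beta+\sigma\|g\|_1$. By Markov's inequality, $v$ defines a valid user with probability at least $0.9$. When it does not, we still generate the answers from $X$ by the same rule.

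**Success requires finding $I$.** Each entry of $\sigma Gg$ is $\mathcal N(0,\sigma^2r)$. So with probability at least $1-2/n$,

$$\|\sigma Gg\|_\infty\le2\sigma\sqrt{r\ln n}=\tfrac1{10}\sqrt{(\ln n)/r}\le\beta/8.$$

The last step uses $r\alpha^2\ge C_2c_0\sqrt n\,\alpha/2$ and the lower bound on $\alpha$.

The matrix $W$ has unit diagonal, and its other entries are at most $1/2$. On the event above, $X_I-X_i\ge\beta/4$ for all $i\ne I$. Action $I$ then beats every other action, including doing nothing, by at least $\beta/8$. An output with $p_I\le1/2$ has loss at least $\beta/16>\alpha$.

**The noise masks every query.** Fix the algorithm's random bits. It becomes a decision tree with at most $3^q$ leaves. The query directions on the path to a leaf span a subspace $E$ of dimension at most $q$, and this subspace does not depend on $G$.

Apply (G2) with $t=1/32$ to a uniformly random column of $A$. Except with probability $e^{-r/512}$, every unit $y\in E$ has $|\langle y,a\rangle|\ge1/2$ for at least $r/16$ columns $a$ of $G$. Take a union bound over the leaves. For $C_2$ large, with probability at least $0.99$,

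$$\|G^\top y\|_2^2\ge\frac r{64}\|y\|_2^2\qquad\text{for every leaf and every }y\text{ in its subspace.}\tag{5}$$

**The answers say little about $I$.** Fix a matrix $G$ satisfying (5). As the tree runs, orthonormalize its query directions with respect to the form $\sigma^2\langle G^\top y,G^\top y'\rangle$, skipping any direction in the span of the earlier ones. By (5), this form is positive definite on each path's subspace. We obtain at most $q$ vectors $\tilde y_t$, each with

$$\|\tilde y_t\|_2^2\le\frac{64}{\sigma^2r}.$$

The real numbers $Y_t=\langle\tilde y_t,X\rangle$ determine all the answers, and each $\tilde y_t$ is determined by $Y_1,\dots,Y_{t-1}$. Let $\mathbb P_i$ be the law of the sequence $(Y_t)$ when $I=i$. Let $\mathbb P_0$ be its law when $X=\sigma Gg$.

The vectors $\sigma G^\top\tilde y_t$ are orthonormal. Conditionally on the past, $Y_t$ is therefore $\mathcal N(\beta\langle\tilde y_t,W\mathbf e_i\rangle,1)$ under $\mathbb P_i$ and $\mathcal N(0,1)$ under $\mathbb P_0$. By the chain rule and $\|W\|\le3/2$,

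$$\frac1n\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{\beta^2}{2n}\,\mathbb E_0\sum_t\|W\tilde y_t\|_2^2\le\frac{72\beta^2q}{n\sigma^2r}=\frac{28800\,C_2\,\beta^2q^2}n .$$

This is at most $1/50$ when $c_0$ is small enough. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $0.1$. The events that the output has $p_i>1/2$ are disjoint, so

$$\frac1n\sum_i\mathbb P_i(p_i>1/2)\le\frac1n+0.1 .$$

Now average over $G$ and the algorithm's random bits. The probability that the user is valid and the loss is at most $\alpha$ is at most $0.11+3/n$. An algorithm with the claimed guarantee would make this probability at least $0.45$. This is a contradiction for large $k$, and (a) follows because $n=\Theta(k)$.

### Part (b)

Choose a prime $p$ with $\sqrt k/3\le p<\sqrt k$. The objectives are the points of $\mathbb F_p^2$, padded with zero objectives. The actions are the $p^4$ polynomials of degree at most 3 over $\mathbb F_p$, together with doing nothing. The reward of a polynomial is the indicator vector of its graph.

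Let $\beta=\min\{1,p\epsilon/4\}$. The user associated with a polynomial $f$ puts weight $\beta/p$ on each point of its graph, and the remaining weight on a zero objective. Action $f$ has utility $\beta$, and every other action has utility at most $3\beta/p$. A policy that plays $f$ with frequency at most $1/p$ has utility at most $4\beta/p\le\epsilon$.

Fix the algorithm's random bits, and follow the branch on which every answer is "indistinguishable". Counting the output, this branch contains at most $2k+1$ policies. Each of them gives frequency above $1/p$ to fewer than $p$ polynomials. For all but $(2k+1)p=O(p^3)$ of the $p^4$ users, the algorithm therefore follows this branch and has loss at least $\beta(1-4/p)$. Averaging over the random bits proves (b). $\blacksquare$

### Corollary 1

For the upper bound, apply Theorem 2 with $\delta=1/3$ and $\alpha=\sqrt k(\log k)^C/q$. If this value exceeds $1/2$, use the trivial bound of 1 on the loss. For the lower bound, apply Theorem 3(a) with $\alpha=\min\{1/64,\,c\sqrt k/(2q)\}$, apply Theorem 3(b), and take the larger of the two losses. $\blacksquare$

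## H Proof of Theorem 4

We obtain loss $10\alpha$, and the theorem follows by rescaling $\alpha$. Let $T=\lceil C\alpha^{-2}\log2N\rceil$ and $\zeta=\alpha/(3d)$. Let $h\le\zeta$ be a step size, chosen below.

**Simulating a linear user.** Given $x\in K$, draw $t$ uniformly from $[\zeta,2\zeta]^d$ and set $y=(1-\alpha)x+Bt$. Then $\|y-x\|_\infty\le\alpha$. If $\|a\|_1\le1$, the entries of $t+ha$ are nonnegative and sum to at most $\alpha$, so $y+hBa\in K$.

Let $g$ be a supergradient of $u$ at $y$. The Lipschitz condition gives $\|g\|_1\le1$. The function

$$\phi(z)=u(y)+\langle g,z\rangle-u(y+z)$$

is convex and nonnegative. Hence, for all $a$ with $\|a\|_1\le1$,

$$0\le\phi(hBa)\le\sum_j\Delta_j,\qquad\text{where }\Delta_j=2u(y)-u(y+hx^{\pi_j})-u(y-hx^{\pi_j}).$$

Fix all coordinates of $t$ except $t_j$, and let $\psi(t_j)=u(y+hx^{\pi_j})-u(y)$. Then $|\psi|\le h$ and $\Delta_j=\psi(t_j-h)-\psi(t_j)$. Integrating over $t_j$,

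$$\mathbb E_{t_j}\Delta_j=\frac1\zeta\Big(\int_{\zeta-h}^{\zeta}\psi-\int_{2\zeta-h}^{2\zeta}\psi\Big)\le\frac{2h^2}\zeta .$$

By Markov's inequality, $\sum_j\Delta_j\le16Tdh^2/\zeta$ with probability at least $1-1/(8T)$. On this event, for all $a$ simultaneously, comparing $y+hBa$ with $y$ is a sign test of $Ba$ for the vector $g$, with precision

$$\epsilon/h+16Tdh/\zeta.$$

Take $h$ to be a sufficiently large fixed power of $\alpha/(d\Lambda)$. Under the theorem's assumption on $\epsilon$, this precision is enough to apply Lemma 4 with failure probability $1/(8T)$.

**Normalizing the estimate.** Let $\hat r$ and $\lambda$ be as in Lemma 4 for $w=g$. By linear programming, find $v$ minimizing

$$\|v\|_1+\frac1\alpha\max_{\mu\in\mathcal M}|\langle\hat r,\mu\rangle-\langle v,x(\mu)\rangle|.$$

If $\lambda>0$, the point $g/\lambda$ has objective value at most $2/\lambda$. It follows that $\lambda\|v\|_1\le2$ and that $|\langle\lambda v-g,x'\rangle|\le3\alpha$ for all $x'\in K$. If $\lambda=0$, both conclusions follow directly from Lemma 4.

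Set $\hat w=v/\|v\|_1$, or $\hat w=0$ if $v=0$. Then some $\lambda'\in[0,2]$ satisfies

$$|\langle\lambda'\hat w-g,x'\rangle|\le3\alpha\qquad\text{for all }x'\in K.\tag{6}$$

**Optimization.** On a convex subset of the simplex on $N$ points, follow-the-regularized-leader with the entropy regularizer has regret $O(\sqrt{T\log 2N})$ against every sequence of $T$ gain vectors in $[-1,1]^N$ [26, Theorem 2.11].

Run this algorithm on $\mathcal M$. In round $i$, it proposes $\mu_i$. Apply the two steps above at $x_i=x(\mu_i)$, and denote the resulting objects by $y_i$, $g_i$ and $\hat w_i$. Feed back the gain vector $(\langle\hat w_i,R(s,a)\rangle)_{s,a}$.

With probability at least $3/4$, (6) holds in all $T$ rounds. Let $x^*$ be optimal. By the regret bound, some round has $\langle\hat w_i,x^*-x_i\rangle\le\alpha$. In that round, concavity and (6) give

$$u(x^*)-u(y_i)\le\langle g_i,x^*-x_i\rangle+\langle g_i,x_i-y_i\rangle\le(2\alpha+6\alpha)+\alpha=9\alpha .$$

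Repeat the whole procedure $O(\log(1/\delta))$ times, and output the winner of a knockout tournament among all the points $y_i$. The tournament loses at most $O(\epsilon\Lambda)\le\alpha$. The total number of comparisons is $\tilde O(T\sqrt d/\alpha)=\tilde O(\sqrt d/\alpha^3)$. $\blacksquare$

## I Proof of Theorem 5

**Part (a).** Form the layered graph whose nodes are the reachable pairs $v=(t,s)$ and whose edges $e=(v,a,v')$ are the transitions of positive probability. For each node $v$, fix a prefix from the root to $v$ and a suffix $\mathrm{suf}(v)$ from $v$ to the last layer.

Let $\tau_v$ be the prefix of $v$ followed by $\mathrm{suf}(v)$. For an edge $e=(v,a,v')$, let $\tau_e$ be the prefix of $v$, then $e$, then $\mathrm{suf}(v')$. These trajectories satisfy

$$\Phi(\tau_e)-\Phi(\tau_v)=R(s,a)+\Phi(\mathrm{suf}(v'))-\Phi(\mathrm{suf}(v)).$$

Let $\tau$ be any feasible trajectory, with nodes $v_t$ and edges $e_t$. Summing along $\tau$ gives

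$$\Phi(\tau)-\Phi(\tau_{v_0})=\sum_{t<H}\big(\Phi(\tau_{e_t})-\Phi(\tau_{v_t})\big).\tag{7}$$

There are polynomially many trajectories $\tau_v$ and $\tau_e$. Choose a volumetric spanner $z_1,\dots,z_n$ of their normalized returns, as in Appendix B, with $n=O(k)$. Each of these trajectories then satisfies $\Phi(\tau)/H=\sum_j\xi_j(\tau)z_j$ for some $\xi(\tau)$ with $\|\xi(\tau)\|_2\le1$.

Run Algorithm 1 on these probes and coefficient vectors, with $b=\lfloor(\kappa-1)/2\rfloor$ and $\eta=\alpha/(4H)$. To test $\sum_ja_jz_j$, put the trajectories with positive coefficients in one set and those with negative coefficients in the other, with weights $|a_j|$. Give the remaining weight in each set to the do-nothing trajectory. Each set has at most $2b+1\le\kappa$ members, and Lemma 3 gives the stated number of queries.

Give each edge $e=(v,a,v')$ the scalar reward $\hat r(e)=f(\xi(\tau_e))-f(\xi(\tau_v))$. By Lemma 3 and (7), every feasible trajectory satisfies

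$$\Big|\lambda\sum_{t<H}\hat r(e_t)-\frac{\langle w^*,\Phi(\tau)-\Phi(\tau_{v_0})\rangle}H\Big|\le2H\eta=\frac\alpha2 .$$

The same bound holds in expectation under every policy, and the term $\Phi(\tau_{v_0})$ does not depend on the policy. So an optimal policy for $\hat r$, found by dynamic programming, has loss at most $\alpha$.

**Part (b).** The proof of Theorem 3(a) applies without change, because a weighted trajectory set in that MDP also has a vector of action frequencies. This gives the first term.

For the second term, let action $i\in[k]$ at $s_0$ earn $\mathbf e_i$ and lead to an absorbing state that keeps earning $\mathbf e_i$. Let $w^*=\mathbf e_I$ for a uniformly random $I$. A trajectory has positive utility only if it takes action $I$ at $s_0$.

Fix the algorithm's random bits, and follow the branch on which all $q$ answers are "indistinguishable". The trajectories shown on this branch involve at most $2\kappa q$ indices. Its output has loss at most $\alpha$ for at most one value of $I$. The success probability is therefore at most $(2\kappa q+1)/k$, which forces $q\ge k/(8\kappa)$.

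Choosing the harder of the two MDPs proves (b). $\blacksquare$
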